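# No Line Search Makes Exact-Hessian Successive Quadratic Programming Polynomial on Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many line searches have been designed to make Successive Quadratic Programming (SQP) efficient far from a solution. We determine what the best one can achieve when the quadratic programs use the exact Hessian of the Lagrangian, and the variables and multipliers move toward their QP values with step sizes in [0,1].

We give a convex quadratically constrained problem in n+1 bounded variables, and a feasible starting point, for which no step sizes bring both the objective error and the constraint violation below 2^(−9n) in 2^(n−2) iterations. This remains true if the step sizes are chosen with knowledge of the solution.

When the multiplier step is at least as long as the primal step, we also find the best worst-case rate. On smooth convex programs over a polytope, with suitable fixed derivative bounds and Slater margin, the error after k iterations is of order exactly 1/k. The lower bound needs only O(log k) variables. The upper bound is attained by the predetermined step size 2/(k+2), without a merit function. Quasi-Newton and regularized Hessians are not covered.

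## 1. INTRODUCTION

Consider the convex program

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1.1}$$

where X is a compact polyhedron. Let f\* be its optimal value and L(x,u) = f(x) + uᵀg(x) its Lagrangian. We measure the error of a point of X by

$$\operatorname{err}(x)=\max\{0,\ f(x)-f^*,\ g_1(x),\dots,g_m(x)\}.$$

The SQP method of Wilson (1963), with a line search, starts from x ∈ X and u ≥ 0 and repeats the following steps.

1) With B = ∇²ₓₓL(x,u), solve

$$Q(x,B):\qquad \min_d\ \nabla f(x)^Td+\tfrac12 d^TBd\quad\text{s.t.}\quad g(x)+\nabla g(x)^Td\le0,\quad x+d\in X .$$

Let ū be a multiplier vector for the linearized constraints.

2) Choose step sizes λ, τ ∈ [0,1].

3) Set

$$x^+=x+\lambda d,\qquad u^+=u+\tau(\bar u-u). \tag{1.2}$$

We write x̄ = x+d, denote the k-th iterate by (x⁽ᵏ⁾,u⁽ᵏ⁾), and assume exact arithmetic.

Step 2 has a long history. Han (1977) obtained global convergence from an exact penalty function. Powell (1978) allowed the penalty weights to fall, and Chamberlain (1979) showed that this can cause cycling. Chamberlain et al. (1982) introduced the watchdog technique to retain long steps safely. These methods take their multipliers from the QP, so τ = 1.

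Schittkowski (1981) and Cuthrell and Biegler (1983) searched an augmented Lagrangian in both x and u, with τ = λ. Cuthrell and Biegler accept a step whenever some permissible penalty parameter passes the Armijo test, and they compare line searches by the work needed to solve test problems. Filters (Wächter and Biegler, 2005), flexible penalties (Curtis and Nocedal, 2008) and the modified test of Berahas et al. (2024) also aim to avoid needlessly short steps.

These efforts raise a limiting question: how fast would SQP be if Step 2 were carried out perfectly?

Known global bounds do not answer it. They are powers of 1/ε for line search SQP on nonconvex problems (Curtis et al., 2024) and for regularized SQP on convex problems (Alves et al., 2014). Doikov and Nesterov (2021) obtain linear rates for uniformly convex functions, using subproblems with nonlinear constraints. The slow Newton examples of Cartis et al. (2010) are nonconvex and concern prescribed steps. Meanwhile, interior point methods solve convex quadratically constrained problems in a number of steps polynomial in the problem size and log(1/ε) (Nesterov and Nemirovskii, 1994).

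We prove that iteration (1.2) has no such polynomial bound, whatever is done in Step 2. This is a counterpart for SQP of the theorem of Klee and Minty (1972), with one family of examples serving for all step size rules. We know of no earlier result of this kind for SQP on convex quadratically constrained problems.

The closest earlier idea is due to Esparza, Kiefer and Luttenberger (2010). They give a chain of quadratic equations on which full Newton steps approach a singular root exponentially slowly, because each link takes a square root of the error. We use the same effect. Our analysis must also handle arbitrary step sizes, multipliers and active sets, and it must bound the constraint violation rather than the distance to the solution.

Section 2 explains the mechanism. Section 3 proves an exponential lower bound for all λ and τ, and then a sharp lower bound for τ ≥ λ. Section 4 gives a step size rule that matches the latter. Section 5 applies the results to familiar line searches and to a familiar stopping test.

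## 2. A CHAIN OF SQUARES

Suppose that g_j is quadratic and that its linearization is active in the QP. Then

$$g_j(x+\lambda d)=(1-\lambda)g_j(x)+\tfrac12\lambda^2\,d^T\nabla^2g_j\,d. \tag{2.1}$$

A long step removes old infeasibility but creates more. A short step creates little and removes little. As long as the curvature term stays away from zero, no compromise is fast. The following averaging argument, of a type used for Frank–Wolfe methods (Jaggi, 2013), makes this precise.

**Lemma 2.1**

Let s₀ = 1, v₀ ≥ 0, c > 0 and λ_k ∈ [0,1]. Suppose that for 0 ≤ k < N,

$$s_{k+1}\ge(1-\lambda_k)s_k,\qquad v_{k+1}\ge(1-\lambda_k)v_k+c\lambda_k^2 .$$

If s_N ≤ 1/2, then v_N ≥ c/(4N).

**Proof**

Put $\pi_k=\lambda_k\prod_{k<i<N}(1-\lambda_i)$. Then $\sum\pi_k=1-\prod_{i<N}(1-\lambda_i)\ge1-s_N\ge1/2$. By the Cauchy–Schwarz inequality,

$$v_N\ge c\sum\lambda_k\pi_k\ge c\sum\pi_k^2\ge c/(4N).\qquad∎$$

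We therefore need a problem on which the QP keeps requesting motion for a long time. It will contain the constraints

$$g_j(x)=x_j^2-x_{j-1}\le0,\qquad j=1,\dots,n. \tag{2.2}$$

This is the repeated squaring chain attributed to Khachiyan (see Pataki and Touzov, 2024). If x₀ is driven to zero, a full step halves x₁. It reduces x_n by a fraction of only about 2⁻ⁿ, so x_n continues to move for about 2ⁿ iterations.

Define

$$\beta_j=2^{-2^{1-j}},\qquad h_j=1/\beta_j-1 .$$

Then β₁ = 1/2, β_j² = β_{j−1} and h_{j−1} = h_j(2+h_j). Since 2ᵗ−1 ≤ t on [0,1], we also have

$$1-\beta_j=h_j\beta_j\le h_j\le2^{1-j}.$$

Call (x₀,…,x_n) *admissible* if

$$0<x_j\le1\quad\text{and}\quad 0\le g_j(x)\le h_j^2x_j^2,\qquad j=1,\dots,n.$$

For an admissible point and a direction d, put

$$\delta_j=-d_j/x_j,\qquad \rho_j=x_{j-1}/x_j^2\in[1-h_j^2,\,1].$$

**Lemma 2.2**

Let x be admissible. Suppose that x̄₀ ≥ 0 and that the linearizations of (2.2) hold with equality at x̄.

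a) We have δ_j ≤ 1−β_j for all j, and δ₁ = 1/2 if x̄₀ = 0. For j ≥ 2,

$$1-2\delta_j=\rho_j(1-\delta_{j-1}),\qquad \delta_j\ge\delta_{j-1}/2 . \tag{2.3}$$

b) If also δ_n ≥ 0, then |δ_j| ≤ 1−β_j and 0 < x̄_j ≤ 1 for j ≥ 1, and x̄₀ ≤ 1. Moreover, x+λd is admissible for every λ ∈ [0,1].

**Proof**

a) The linearized equations are

$$\bar x_{j-1}=2x_j\bar x_j-x_j^2=(1-2\delta_j)x_j^2 . \tag{2.4}$$

They give the claims about δ₁ and the identity in (2.3). If 1−δ_{j−1} ≥ β_{j−1}, then

$$1-2\delta_j\ge(1-h_j^2)\beta_j^2=2\beta_j-1 .$$

So δ_j ≤ 1−β_j by induction. The inequality in (2.3) follows from ρ_j ≤ 1.

b) We show by backward induction that −δ_j ≤ h_j²/2. This holds for j = n. Suppose it holds for some j ≥ 2, and write h = h_j ≤ 1/2. By (2.3),

$$1-\delta_{j-1}\le\frac{1+h^2}{1-h^2}\le1+\tfrac12h^2(2+h)^2=1+\tfrac12h_{j-1}^2 .$$

The second inequality uses (2+h)²(1−h²) − 4 = h(4−3h−4h²−h³) ≥ 0.

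Since h_j ≤ 1, we have h_j²/2 ≤ h_j/(1+h_j) = 1−β_j. This proves the bound on |δ_j|, and hence x̄_j > 0 for j ≥ 1. Equation (2.4) gives x̄_{j−1} ≤ x̄_j². As x̄_n ≤ 1, all components of x̄ are at most 1.

Finally, (2.1) gives g_j(x+λd) ≥ 0 and

$$g_j(x+\lambda d)\le h_j^2\,(1-\lambda+\lambda^2\beta_j^2)\,x_j^2\le h_j^2\,(1-\lambda+\lambda\beta_j)^2x_j^2\le h_j^2\,(x_j+\lambda d_j)^2 .$$

The middle inequality holds because λ(1−λ)(2β_j−1) ≥ 0. ∎

Suppose that x_n starts at 1 and that both parts of the lemma apply at iterations 0,…,k, where k < 2ⁿ⁻². Then at iteration k

$$x_n\ge\bar x_n\ge\beta_n^{\,k+1}\ge2^{-1/2}>2/3 . \tag{2.5}$$

## 3. SLOW CONVERGENCE UNDER EVERY LINE SEARCH

The first problem is

$$\begin{aligned}\min\ & x_0\\ \text{s.t. }& x_j^2\le x_{j-1},\quad j=1,\dots,n,\\ & x\in[0,2]^{n+1},\quad x_n\ge1/2 .\end{aligned} \tag{3.1}$$

Its unique solution is $x_j=2^{-2^{n-j}}$, so $f^*=2^{-2^n}$.

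In both proofs of this section we write

$$e_j=u_jx_j^2,\qquad a_j=\bar u_jx_j^2 .$$

The update (1.2) then gives

$$e_j^+=(1-\lambda\delta_j)^2\,[(1-\tau)e_j+\tau a_j]. \tag{3.2}$$

**Theorem 3.1**

Let n ≥ 3. Apply SQP to (3.1) from the feasible point x⁽⁰⁾ = (1,…,1), with any u⁽⁰⁾ > 0 whose components sum to at most 4ⁿ. Let the step sizes λ_k, τ_k ∈ [0,1] be arbitrary. Then the first 2ⁿ⁻² quadratic programs have unique solutions, and for every k ≤ 2ⁿ⁻²,

$$f(x^{(k)})>f^*+1/4\qquad\text{or}\qquad g_n(x^{(k)})\ge2^{-9n}.$$

**Proof**

*1) The active set.* We show by induction that x is admissible and u > 0. This holds initially. Consider an iteration k < 2ⁿ⁻², and drop from the QP all bounds except x̄₀ ≥ 0.

Up to a constant, the objective is $\bar x_0+\sum u_jd_j^2$. It is coercive on the feasible set and strictly convex in d₁,…,d_n, and these components determine the best x̄₀. So the solution exists and is unique. With ū_{n+1} = 0, its multipliers satisfy

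$$2x_j\bar u_j+2u_jd_j=\bar u_{j+1},\qquad \bar u_1\le1,\qquad (1-\bar u_1)\bar x_0=0 . \tag{3.3}$$

If ū₁ = 0, then x̄₀ = 0. The first linearized constraint then gives d₁ < 0, and (3.3) gives ū₂ < 0. Hence ū₁ > 0.

Next suppose that ū_j > 0 and ū_{j+1} = 0 for some j < n. Then d_j < 0 by (3.3). The constraint

$$g_{j+1}(x)+2x_{j+1}d_{j+1}\le d_j$$

and g_{j+1}(x) ≥ 0 force d_{j+1} < 0. Now (3.3) gives ū_{j+2} < 0, which is impossible.

Thus ū₁,…,ū_n are positive, and all the linearized constraints are active. Equation (3.3) with j = n gives δ_n > 0. By Lemma 2.2 and (2.5), the dropped bounds hold strictly. The full QP therefore has the same solution and multipliers. Also x⁺ is admissible and u⁺ > 0.

*2) Two relations for the multipliers.* Multiplying (3.3) by x_j/2 gives

$$a_j=\delta_je_j+\tfrac12\rho_{j+1}a_{j+1}, \tag{3.4}$$

where the last term is absent for j = n. Hence

$$a_1=\sum_j\omega_j\delta_je_j,\qquad \omega_j=\prod_{i=2}^j\frac{\rho_i}2\in\left[\tfrac23\,2^{1-j},\,1\right]. \tag{3.5}$$

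Here we used $\prod_{i\ge2}\rho_i\ge1-\sum_{i\ge2}4^{1-i}=2/3$.

Now multiply (3.4) by 2(1−δ_j), use (2.3), and sum over j. Since 2(1−δ₁) ≥ 1,

$$\sum_ja_j\le2(1-\delta_1)a_1+\sum_{j\ge2}a_j=2\sum_j\delta_j(1-\delta_j)e_j . \tag{3.6}$$

*3) The sum E = Σe_j does not increase.* The left side of (3.6) is positive, so Σδ_je_j ≥ Σδ_j²e_j. It follows that

$$\sum(1-\lambda\delta_j)^2e_j\le E-(2\lambda-\lambda^2)\sum\delta_j^2e_j\le E .$$

By (3.2), it remains to show that Σ(1−λδ_j)²a_j ≤ E.

- If δ₁ ≥ 0, then every δ_j lies in [0,1/2]. The sum is at most E/2 by (3.6).
- If δ₁ < 0, then every δ_j is at most 1−β₂, so (3.6) gives Σa_j ≤ (√2−1)E. Also (1−λδ_j)² ≤ 9/4, and (9/4)(√2−1) < 1.

Thus E⁺ ≤ E.

*4) The ratio R = E/x₁² grows at most linearly.* If δ₁ ≤ 0, then R⁺ ≤ R. If δ₁ > 0, then δ_j ≥ 2^(1−j)δ₁ for all j. Using ū₁ ≤ 1 and (3.5),

$$x_1^2\ge a_1\ge\tfrac23\,4^{1-n}\delta_1E,\qquad\text{so}\qquad \delta_1R\le\tfrac38\,4^n .$$

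Since (1−δ)⁻² ≤ 1+6δ on [0,1/2], we obtain R⁺ ≤ R + (9/4)4ⁿ. Initially R ≤ 4ⁿ. So at every iteration k < 2ⁿ⁻²,

$$R\le\tfrac94\,4^n(k+1)\le8^n .$$

*5) The last variable keeps moving.* If x̄₀ = 0, then δ₁ = 1/2 and δ_n ≥ 2⁻ⁿ. Otherwise ū₁ = 1. Since δ_j ≤ 2ⁿ⁻¹δ_n for all j, (3.5) then gives

$$x_1^2=a_1\le2^{n-1}\delta_nE .$$

In both cases δ_n ≥ 2·16⁻ⁿ, and so |d_n| ≥ 16⁻ⁿ. By (2.1) and x̄₀ ≥ 0,

$$g_n(x^+)\ge(1-\lambda)g_n(x)+2^{-8n}\lambda^2,\qquad x_0^+\ge(1-\lambda)x_0 .$$

If f(x⁽ᵏ⁾) ≤ f\*+1/4, then x₀⁽ᵏ⁾ ≤ 1/2. Lemma 2.1 gives g_n(x⁽ᵏ⁾) ≥ 2^(−8n)/(4k) ≥ 2^(−9n). ∎

**Remark 3.1**

Problem (3.1) satisfies the usual regularity conditions. At (1/2,…,1/2), every g_j equals −1/4. At the solution exactly n+1 constraints are active, their gradients are independent, and their multipliers are positive. The standard theory of local quadratic convergence therefore applies. Some of these multipliers are doubly exponentially small, however.

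**Remark 3.2**

The QP step is unchanged if a constraint is multiplied by a positive constant and its multiplier is divided by that constant. Scaling g_n by 2^(9n) gives a problem with O(n)-bit coefficients on which err(x⁽ᵏ⁾) > 1/4 for all k ≤ 2ⁿ⁻².

### The Sharp Rate

In (3.1) the persistent motion is exponentially slow, and the violation it causes is correspondingly small. We now convert it into motion of constant speed inside a bounded set. The device is repeated folding by linear inequalities, as in Klee and Minty (1972) and Ben-Tal and Nemirovski (2001).

Let n ≥ 5, and put

$$r=n-4,\qquad \eta=2^{-n-4},\qquad \kappa=2^{-4n}.$$

There are 9n−29 variables: x₀,…,x_{n+1}, a variable p, and t_{l,i} for 0 ≤ l ≤ 7 and 1 ≤ i ≤ r. We use the abbreviations

$$t_{l,0}=x_n-l\,2^{1-n},\qquad z_l=t_{l,r},\qquad S=\eta\sum_{l=0}^7\sum_{i=1}^r4^{-i}t_{l,i}+\kappa p .$$

The polytope X confines every variable to [−2,2] and imposes

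$$x_0\ge0,\qquad \pm(2t_{l,i-1}-1)\le t_{l,i}. \tag{3.7}$$

The problem is to minimize x₀ over X subject to (2.2) and

$$g_{n+1}=x_{n+1}^2-x_n+S\le0,\qquad g_{n+2}=\tfrac18\sum_lz_l^2-p\le0 . \tag{3.8}$$

The solution of (3.1), completed by x_{n+1} = 0 and t_{l,i} = p = 1, is feasible. So f\* ≤ 1/4.

Let T(t) = |2t−1|, and let Tⁱ be its i-th iterate. The starting point is

$$x_j=1,\qquad t_{l,i}=T^i(t_{l,0}),\qquad p=\tfrac18\sum_lz_l^2,$$

with multipliers u_j = 16⁻ʲ for j ≤ n+1 and u_{n+2} = κu_{n+1}.

**Theorem 3.2**

Apply SQP to this problem with any step sizes satisfying 0 ≤ λ_k ≤ τ_k ≤ 1, and with any choice of QP multipliers. Then the first 2ⁿ⁻² quadratic programs have unique primal solutions, and for 1 ≤ k ≤ 2ⁿ⁻²,

$$f(x^{(k)})>f^*+1/4\qquad\text{or}\qquad g_{n+2}(x^{(k)})\ge2^{-18}/k .$$

**Proof**

For s ∈ [1/2,1], put $Z_l(s)=T^r(s-l\,2^{1-n})$. We show that every iteration k < 2ⁿ⁻² preserves the following properties, all of which hold initially.

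(A) The point (x₀,…,x_n) is admissible. Also 0 < x_{n+1} ≤ 1, t_{l,i} ∈ [0,1], |p| ≤ 1, g_{n+1} ≥ 0 and g_{n+2} ≥ 0.

(B) We have u > 0, u_{n+2} = κu_{n+1}, and $W:=\sum_{j=1}^{n+1}8^je_j\le x_1^2$.

(C) $\sum_l|z_l-Z_l(x_n)|\le1/4$.

*1) A candidate QP solution.* Set x̄₀ = 0, and determine x̄₁,…,x̄_n from (2.4). Lemma 2.2 and (2.5) give

$$2^{-j}\le\delta_j\le\tfrac12\quad(j\le n),\qquad \tfrac23\,2^{-n}\le-d_n\le2^{1-n}. \tag{3.9}$$

Set $\bar t_{l,i}=T(\bar t_{l,i-1})\in[0,1]$. Choose p̄ and x̄_{n+1} so that the linearizations of (3.8) are active. Thus

$$\bar p=\tfrac18\sum_l(2z_l\bar z_l-z_l^2)\in[-1,1].$$

Each of |S|, |S̄| and |S̄−S| is at most 8η/3+2κ ≤ 3η. With δ_{n+1} = −d_{n+1}/x_{n+1}, the equation for x̄_{n+1} reads

$$2\delta_{n+1}x_{n+1}^2=g_{n+1}-d_n+\bar S-S=x_{n+1}^2-\bar x_n+\bar S .$$

The middle expression is at least (2/3−3/16)2⁻ⁿ. The last is less than x²_{n+1}. Hence

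$$2^{-n-3}\le\delta_{n+1}\le1/2 . \tag{3.10}$$

All components of the candidate lie in [−1,1], so the bounds ±2 are inactive.

*2) Its multipliers.* Let $\nu^\pm_{l,i}\ge0$ be multipliers for the folding inequalities in (3.7), and put $\nu_{l,i}=\nu^+_{l,i}+\nu^-_{l,i}$. Stationarity with respect to x̄_{n+1}, p̄ and t̄ requires

$$\bar u_{n+1}=\delta_{n+1}u_{n+1},\qquad \bar u_{n+2}=\kappa\bar u_{n+1},$$

$$\nu_{l,r}=\eta4^{-r}\bar u_{n+1}+\tfrac14\left[u_{n+2}(\bar z_l-z_l)+\bar u_{n+2}z_l\right],$$

$$\nu_{l,i}=\eta4^{-i}\bar u_{n+1}+2(\nu^+_{l,i+1}-\nu^-_{l,i+1}),\qquad i<r .$$

In the formula for ν_{l,r}, the first term is at least 2κu_{n+1}, by (3.10). The second is at most κu_{n+1}/2 in absolute value. Backward induction on i now gives

$$0<\nu_{l,i}<2\eta4^{-i}\bar u_{n+1}. \tag{3.11}$$

At each stage we may assign ν_{l,i} to an active member of its pair of inequalities. If both are active, (3.11) holds however it is divided between them.

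Stationarity with respect to x̄_n requires

$$a_n=\delta_ne_n+\tfrac12Fx_n,\qquad F=\bar u_{n+1}-2\sum_l(\nu^+_{l,1}-\nu^-_{l,1}).$$

By (3.11), |F−ū_{n+1}| ≤ 8ηū_{n+1} ≤ ū_{n+1}/2. Also x²_{n+1} ≥ x_n−3η ≥ 3x_n/4. Therefore 0 < Fx_n/2 ≤ a_{n+1}. For j < n, stationarity is again (3.4). Together these relations give

$$0<\delta_je_j\le a_j\le\sum_{i=j}^{n+1}\delta_ie_i,\qquad j=1,\dots,n+1 . \tag{3.12}$$

In particular a₁ ≤ W/16 ≤ x₁²/16. So the multiplier 1−ū₁ of the bound x̄₀ ≥ 0 is positive.

The candidate thus satisfies the Kuhn–Tucker conditions of the convex QP. Every solution is complementary to these multipliers. It must therefore have x̄₀ = 0, all linearized constraints active, and $\bar t_{l,i}=T(\bar t_{l,i-1})$. These conditions identify it with the candidate. Every multiplier vector solves the stationarity equations above, and so satisfies (3.12).

Property (A) is preserved by Lemma 2.2, (3.10) and (2.1).

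*3) Property (B).* Positivity and the relation u_{n+2} = κu_{n+1} are preserved by (1.2). By (3.2), (3.12) and $\sum_{j<i}8^j\le8^i/7$,

$$W^+\le\sum_{j=1}^{n+1}8^je_j\left[(1-\lambda\delta_j)^2(1-\tau+\tau\delta_j)+\tau\delta_j/7\right].$$

For δ ∈ [0,1/2], the derivative of the bracket with respect to τ is at most −1/8+1/14 < 0. Since τ ≥ λ, we may replace τ by λ. The arithmetic–geometric mean inequality gives (1−λδ)(1−λ+λδ) ≤ (1−λ/2)². As (1−λ/2)² ≥ 1/4, the bracket is at most

$$(1-\lambda\delta)(1-\lambda/2)^2+\lambda\delta/7\le(1-\lambda/2)^2 .$$

Since x₁⁺ = (1−λ/2)x₁, we conclude that W⁺ ≤ (x₁⁺)².

*4) Property (C).* The function Z_l is piecewise affine with slopes ±2ʳ. Its breakpoints have the form (l+8i)2^(1−n) with i an integer. By (3.9), the open interval (x̄_n,x_n) contains at most one breakpoint of the eight functions, and

$$1/24\le2^r|d_n|\le1/8 .$$

Put D_l = z_l−Z_l(x_n). Since z̄_l = Z_l(x̄_n),

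$$D_l^+=(1-\lambda)D_l+\left[(1-\lambda)Z_l(x_n)+\lambda Z_l(\bar x_n)-Z_l(x_n^+)\right].$$

The bracket vanishes for at least seven values of l. For the remaining one, the Lipschitz constant of Z_l bounds its absolute value by 2λ(1−λ)2ʳ|d_n| ≤ λ/4. This preserves (C).

*5) Conclusion.* At least seven of the Z_l are affine on [x̄_n,x_n]. With (C), this gives

$$\sum_l|\bar z_l-z_l|\ge\frac7{24}-\frac14=\frac1{24},\qquad\text{so}\qquad\frac18\sum_l(\bar z_l-z_l)^2\ge\frac1{192^2}>2^{-16}.$$

By (2.1),

$$g_{n+2}(x^+)\ge(1-\lambda)g_{n+2}(x)+2^{-16}\lambda^2 . \tag{3.13}$$

Since x₀⁺ = (1−λ)x₀ and f\* ≤ 1/4, Lemma 2.1 completes the proof. ∎

## 4. AN OPTIMAL RULE FOR CHOOSING THE STEP SIZE

Say that problem (1.1) belongs to the class 𝒞(Γ,σ), where Γ, σ > 0, if the following conditions hold.

1) Each φ ∈ {f,g₁,…,g_m} is convex and three times continuously differentiable near X, and

$$|D^i\varphi(x)[v_1,\dots,v_i]|\le\Gamma\qquad\text{for } i=1,2,3,\quad x\in X,\quad v_1,\dots,v_i\in X-X.$$

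2) Some y° ∈ X satisfies g_j(y°) ≤ −σ for all j.

We replace Step 2 by

$$\lambda_k=\tau_k=\frac2{k+2},\qquad k=0,1,\dots \tag{4.1}$$

This is an open loop rule of the kind introduced for conditional gradient methods by Dunn and Harshbarger (1978). It uses no merit function, trial points or problem constants.

**Theorem 4.1**

Let the problem belong to 𝒞(Γ,σ). Let x⁽⁰⁾ ∈ X, u⁽⁰⁾ ≥ 0 and ‖u⁽⁰⁾‖₁ ≤ 1. Then SQP with rule (4.1) is well defined, and

$$\operatorname{err}(x^{(k)})\le C/k\qquad(k\ge1),$$

where C depends only on Γ and σ.

**Proof**

Write g₀ = f and ℓ_j(x;y) = g_j(x)+∇g_j(x)ᵀ(y−x). By convexity, ℓ_j(x;y) ≤ g_j(y). So y°−x is feasible for the QP. Since X is a compact polyhedron, the QP has a solution and multipliers. Its optimality conditions give, for y ∈ X,

$$-\sum_{j\ge1}\bar u_j\ell_j(x;y)\le(\nabla f(x)+Bd)^T(y-x-d). \tag{4.2}$$

Taking y = y° yields

$$\sigma\|\bar u\|_1\le\Gamma(2+\|u\|_1). \tag{4.3}$$

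For y ∈ X, define

$$V(y)=f(x)-\ell_0(x;y)-\sum_{j\ge1}u_j\ell_j(x;y).$$

The function t ↦ ℓ_j(x+td;y) has derivative dᵀ∇²g_j(x+td)(y−x−td). Its second derivative is at least −2Γ on [0,1]. Hence, for j = 0,…,m,

$$\ell_j(x^+;y)\ge\ell_j(x;y)+\lambda d^T\nabla^2g_j(x)(y-x)-\Gamma\lambda^2,$$

$$g_j(x^+)\le g_j(x)+\lambda\nabla g_j(x)^Td+\tfrac12\Gamma\lambda^2 . \tag{4.4}$$

Substituting these bounds, and using ‖u⁺−u‖₁ ≤ λ(‖u‖₁+‖ū‖₁) and (4.3), we get

$$V^+(y)\le-\nabla f(x)^T(y-x-\lambda d)-\sum_{j\ge1}u_j^+\ell_j(x;y)-\lambda d^TB(y-x)+c\lambda^2(1+\|u\|_1).$$

Here c depends only on Γ and σ. Now insert u⁺ = (1−λ)u+λū, apply (4.2), and discard the term −λdᵀBd ≤ 0. This gives

$$V^+(y)\le(1-\lambda)V(y)+c\lambda^2(1+\|u\|_1). \tag{4.5}$$

To bound the multipliers, put U = max{V(y°),0}+Γ+σ. Since V(y°) ≥ σ‖u‖₁−Γ, we have U ≥ σ(1+‖u‖₁). Then (4.5) gives

$$U^+\le(1+c\lambda^2/\sigma)\,U .$$

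Because λ₀ = 1, we have U ≤ 2c+Γ+σ after the first step. Since Σλ_k² is finite, ‖u⁽ᵏ⁾‖₁ is bounded in terms of Γ and σ alone.

Let x\* solve (1.1), and let w denote either V(x\*) or one of g₁(x),…,g_m(x). By (4.4), (4.5) and the QP constraints,

$$w_{k+1}\le(1-\lambda_k)w_k+c'\lambda_k^2$$

for a constant c′ depending only on Γ and σ. Thus w₁ ≤ c′. Since (k+1)/(k+2)² ≤ 1/(k+3), induction gives w_k ≤ 4c′/(k+2) for k ≥ 1. Finally, convexity gives V(x\*) ≥ f(x)−f\*. ∎

**Corollary 4.1**

Fix Γ ≥ 32 and 0 < σ ≤ 1/4. Consider the problems in 𝒞(Γ,σ), with starting points as in Theorem 4.1. Among all rules with 0 ≤ λ_k ≤ τ_k ≤ 1, the best worst-case error after k ≥ 1 iterations lies between 2⁻¹⁸/k and C/k. For each k, the lower bound holds on a single quadratically constrained problem with O(log(k+1)) variables and constraints, whose coefficients have O(log(k+1)) bits.

**Proof**

In the problem of Theorem 3.2, all variables lie in [−2,2]. Along vectors in X−X, the first derivatives are at most 21 in absolute value, the second at most 32, and the third vanish. At

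$$x_0=\dots=x_n=\tfrac12,\qquad x_{n+1}=0,\qquad t_{l,i}=1,\qquad p=2,$$

every g_j is at most −1/4. The starting multipliers sum to less than 1. Theorem 3.2 with n = max{5, ⌈log₂k⌉+2} gives the lower bound, and Theorem 4.1 gives the upper bound. ∎

## 5. ILLUSTRATIONS

### A. Familiar Line Searches

The proofs of Section 3 never refer to the way a step size is selected. With exact Hessians, both theorems therefore apply to the line searches of Han and Powell (τ = 1) and to those of Schittkowski and of Cuthrell and Biegler (τ = λ). They also apply to exact minimization of any merit function over [0,1], and to filter, nonmonotone and randomized acceptance tests for steps of the form (1.2).

Returning to a stored iterate, as the watchdog technique does, does not help. Any point produced after k quadratic programs is still the end of a sequence of at most k steps (1.2).

### B. Full Steps and the Stopping Test

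Take λ = τ = 1 in Theorem 3.2, and let 1 ≤ k < 2ⁿ⁻². Then x₀ = 0 and ∇fᵀd = 0. The objective is already at or below its optimal value, but (3.13) gives g_{n+2} ≥ 2⁻¹⁶ at each of these iterations.

The multipliers conceal this violation. We have 0 ≤ g_j ≤ x_j² for j ≤ n+1. Also 0 ≤ u_{n+2}g_{n+2} ≤ 2κu_{n+1} ≤ e_{n+1}, because x²_{n+1} ≥ 1/2. Property (B) therefore gives

$$|\nabla f^Td|+|u^Tg|\le W\le x_1^2=4^{-k}.$$

The left side is the Kuhn–Tucker measure in the stopping test used by Cuthrell and Biegler (1983). For any tolerance ε and sufficiently large n, it stops the full step iteration after O(log(1/ε)) steps, at a point whose infeasibility is at least 2⁻¹⁶.

## Conclusions

For exact-Hessian SQP with the update (1.2), no choice of step sizes gives an iteration bound polynomial in the problem size and log(1/ε), even on bounded convex problems with quadratic constraints. When τ ≥ λ, the best worst-case rate on the classes of Corollary 4.1 is 1/k, and a predetermined step size attains it. On those classes, a line search can improve the worst case by at most a constant factor.

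In the examples, the QP keeps pursuing negligible improvements in the objective along curved constraints. The infeasibility that this creates cannot be removed quickly by either long or short steps.

These are worst-case results for the stated starting points, and they are compatible with large practical differences between line searches. They do not cover quasi-Newton or regularized Hessians, other multiplier estimates, trust regions, second-order corrections, restoration phases or steps longer than one. A polynomial guarantee valid from these starting points must change something besides the step sizes in (1.2).
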